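\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\R}{\mathrel{R}}

\title{Representing Ordered Sets as Interval Factors\\ of Congruence-Uniform Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval relation, in the sense of Koyda and Stumme, partitions a lattice into intervals.
If no cycle occurs, imploding these intervals yields an ordered set, which we call an \emph{interval factor}.
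We show that the finite interval factors of lattices are exactly the finite bounded ordered sets in which no two elements have two common upper covers.
Our main result is that each of them, and in particular every finite lattice, is already an interval factor of a finite \emph{congruence-uniform} lattice, and hence of a finitely generated free lattice.
For a factor with $n$ elements, a congruence-uniform lattice with fewer than $4^n$ elements suffices, and no polynomial bound is possible.
The lattice is built by doubling one interval for each non-incidence of a formal context.
In contrast, some lattice with ten elements is not an interval factor of any finite modular lattice, although two successive factorizations lead from Boolean lattices to all finite lattices.
\end{abstract}

\section{Introduction}\label{sec:intro}

A partition of a lattice into intervals can be used to shrink the lattice, even if the partition is not a congruence.
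Koyda and Stumme~\cite{KS} call such partitions interval relations and study the result of ``imploding'' each class to one element.
We give the results of this operation a name.

\begin{definition}\label{def:factor}
An \emph{interval relation} on a lattice $L$ is an equivalence relation $\theta$ with finitely many classes, each class $p$ being an interval $[a_p,b_p]$.
For classes $p,q$ put
\[ p\le^* q \;:\Leftrightarrow\; a_p\le b_q , \]
and let $\le_\theta$ be the transitive closure of $\le^*$.
If $\le_\theta$ is an order, then $\theta$ is \emph{order-preserving}, and every ordered set isomorphic to $(L/\theta,\le_\theta)$ is an \emph{interval factor} of $L$.
\end{definition}

In~\cite{KS} the lattice is given and the factor is examined.
We start from the factor and ask two questions.
Which ordered sets are interval factors at all?
And how special can the lattice be from which a given factor is obtained?
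For the two other factorizations considered in~\cite{KS}, the second question has opposite answers.
A factor by a congruence satisfies all identities of the original lattice, whereas every finite lattice is a factor of a finite distributive lattice by a tolerance~\cite{Herrmann,Czedli}.
Interval relations turn out to behave like neither.

Sections~\ref{sec:found} and~\ref{sec:related} contain the notation and the earlier work.
In Section~\ref{sec:all} we answer the first question: a finite ordered set is an interval factor of a lattice if and only if it is bounded and no two of its elements have two common upper covers.
Section~\ref{sec:cu} contains the main result.
Every such ordered set is an interval factor of a congruence-uniform lattice.
In other words, it can be produced from the one-element lattice by doubling intervals and then imploding disjoint intervals once.
We can even prescribe the relation $\le^*$, as long as it comes from some order-preserving interval relation.
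We also bound the size of the lattice needed from above and from below.
In Section~\ref{sec:mod} we show that two successive factorizations lead from Boolean lattices to all interval factors.
One factorization does not suffice, even if all finite modular lattices are admitted as starting points.

\textbf{Interval factors are finite by definition, and congruence-uniform lattices are always understood to be finite.}
Other lattices may be infinite unless stated otherwise.

\section{Foundations}\label{sec:found}

We refer to~\cite{GW} for Formal Concept Analysis and to~\cite{FJN} for free lattices.
An ordered set is \emph{bounded} if it has a least element $0$ and a greatest element $1$.
We write $p\prec q$ if $q$ covers $p$.
The \emph{length} of an ordered set is the largest size of a chain minus one.
A \emph{crown of order $k\ge3$} is a suborder $\{p_i,q_i\mid i\in\mathbb Z_k\}$ of $2k$ elements whose only strict comparabilities are $p_i<q_i$ and $p_{i+1}<q_i$.

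A relation $R$ on a set $P$ is regarded as a formal context $(P,P,R)$.
Its objects are called \emph{rows} and its attributes \emph{columns}.
As both sets equal $P$, we denote the two derivations by
\[ X\up=\{q\in P\mid p\R q\text{ for all }p\in X\},\qquad Y\dn=\{p\in P\mid p\R q\text{ for all }q\in Y\}, \]
and we omit the braces around single elements.
The sets $X\up$ are the \emph{intents}.
We call $R$ \emph{acyclic} if its transitive closure is antisymmetric.

Let $h$ be a surjective lattice homomorphism.
If $a$ has a least preimage $\beta(a)$ and $b$ has a greatest preimage $\alpha(b)$, then
\begin{equation}\label{eq:adj}
\beta(a)\le x\Leftrightarrow a\le h(x),\qquad x\le\alpha(b)\Leftrightarrow h(x)\le b .
\end{equation}
Indeed, $a\le h(x)$ implies that $\beta(a)\wedge x$ is a preimage of $a$. The converse is clear, and the second equivalence is dual.

For an interval $I$ of a lattice $K$, Day's \emph{doubling}~\cite{Day70} is the set $K[I]=(K\setminus I)\cup(I\times\{0,1\})$.
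With $\pi\colon K[I]\to K$ the natural projection, it is ordered by
\begin{equation}\label{eq:double}
x\le y\;\Leftrightarrow\;\pi(x)\le\pi(y)\ \text{ and not }\ \bigl(x\in I\times\{1\}\text{ and }y\in I\times\{0\}\bigr).
\end{equation}
Then $K[I]$ is a lattice and $\pi$ is a homomorphism.
A lattice is \emph{congruence-uniform} if it arises from the one-element lattice by finitely many doublings of intervals.
By Day's theorem~\cite{Day79}, a finite lattice is congruence-uniform if and only if it is the image of a finitely generated free lattice under a homomorphism all of whose fibers have a least and a greatest element.
These lattices are semidistributive, and their class is closed under homomorphic images.
It does not contain $M_3$, where $M_r$ denotes the lattice of length $2$ with $r$ atoms.

\section{Related Work}\label{sec:related}

Koyda and Stumme~\cite{KS} characterize the order-preserving interval relations by the absence of \emph{Penrose crowns}, which are cycles of $\le^*$.
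They also determine when the implosion of a single interval yields a lattice.
Order-preserving interval relations are special compatible congruences in the terminology of Williams' survey~\cite{Williams}.
Interval factors occur in combinatorics as well.
For example, Bergeron and Pilaud~\cite{BP} obtain the interval hypergraphic posets from the weak order by a map whose fibers are intervals, and these posets need not be lattices.
We know of no earlier study of the class of all interval factors.

Closest to our main result is the work on weak factorization systems, or equivalently transfer systems, on a finite lattice $P$.
Luo and Rognerud~\cite{LR} prove that these systems form a congruence-uniform lattice.
Each system factors the relation $0\le1$ through one element of $P$, its minimal fibrant element.
Bao et al.~\cite{Bao} study a refinement of this invariant and show that its fibers are intervals.
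From~\cite{LR} and the minimal fibrant element one can deduce that every finite lattice is an interval factor of a congruence-uniform one, although we have not seen this stated.
This observation was our starting point.
It requires $P$ to be a lattice, however, and it only gives the case in which $\le^*$ is the whole order.
Moreover, for Boolean $P$ the number of weak factorization systems grows faster than exponentially in $|P|$, by~\cite[Proposition~1.8]{LR}.
Our construction is different and does not use these results.
It covers every order-preserving interval relation and needs fewer than $4^{|P|}$ elements.

Some ingredients are classical.
The lattice in Theorem~\ref{thm:bowtie} is Kimble's split (see~\cite{Trotter}), applied to the covering relation instead of the order.
The runs of Section~\ref{sec:runs} resemble Viennot's alternative tableaux (see~\cite{Nadeau}).
The first half of the proof of Theorem~\ref{thm:two} is the extreme point property of convex geometries~\cite{EJ}, and the closure system used there generalizes the lattice of subsemilattices studied in~\cite{FN}.
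Finally, Kelly and Rival~\cite{KR} show that a finite modular lattice containing a crown contains a crown of order $3$.
Theorem~\ref{thm:mod} extends this to those interval factors of finite modular lattices that are lattices of length $3$.

\section{Interval Factors of Arbitrary Lattices}\label{sec:all}

We first describe the possible relations $\le^*$, and then their transitive closures.

\subsection{Rooted Relations}

\begin{definition}\label{def:real}
Let $R$ be a reflexive and antisymmetric relation on a finite nonempty set $P$.
A \emph{realization} of $R$ in a lattice $L$ consists of elements $a_p,b_p\in L$, for $p\in P$, such that
\begin{itemize}
\item[(R1)] $a_p\le b_q$ if and only if $p\R q$, and
\item[(R2)] every element of $L$ lies in some interval $[a_p,b_p]$.
\end{itemize}
A \emph{root} of a set $B\subseteq P$ is an element $r\in B$ with $B\subseteq r\up$.
We call $R$ \emph{rooted} if every intent has a root.
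\end{definition}

The intervals of a realization are nonempty by reflexivity and disjoint by antisymmetry.
Hence a realization of $R$ is the same as an interval relation whose relation $\le^*$ is $R$.
Note that $\le^*$ is antisymmetric for every interval relation: if $p\le^*q\le^*p$, then $a_p\vee a_q$ lies in both classes.

\begin{lemma}\label{lem:rooted}
A reflexive and antisymmetric relation $R$ on a finite nonempty set $P$ has a realization in some lattice if and only if it is rooted.
\end{lemma}

\begin{proof}
``$\Rightarrow$'': By (R2) the lattice has a least element. So for every $X\subseteq P$ the join $x=\bigvee_{p\in X}a_p$ exists, and it lies in some $[a_r,b_r]$.
From $a_p\le x\le b_r$ for $p\in X$ we get $r\in X\up$.
For $q\in X\up$ we have $a_r\le x\le b_q$.
Thus $r$ is a root of $X\up$.

``$\Leftarrow$'': In the concept lattice of $(P,P,R)$, let $a_p$ be the object concept and $b_p$ the attribute concept of $p$.
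Then (R1) holds.
If $(A,B)$ is a concept and $r$ is a root of $B$, then $r\in B$ and $r\in B\dn=A$.
This means $a_r\le(A,B)\le b_r$.
\end{proof}

\begin{corollary}\label{cor:basic}
Every interval factor $P$ of a lattice is bounded, and $p\le^*q$ holds whenever $p=0$, $q=1$ or $p\prec q$.
In particular, if $P$ has length at most $3$, then $\le^*$ is the order of $P$.
\end{corollary}

\begin{proof}
Let $0$ be the root of $\emptyset\up=P$ and $1$ the root of $P\up$. Then $0\le^*p\le^*1$ for all $p$.
A covering pair of the transitive closure of $\le^*$ must belong to $\le^*$.
In length at most $3$ there are no further strict comparabilities.
\end{proof}

\subsection{Bowties}

\begin{definition}
A \emph{bowtie} in an ordered set consists of four distinct elements $p,p',q,q'$ such that both $q$ and $q'$ cover both $p$ and $p'$.
\end{definition}

\begin{theorem}\label{thm:bowtie}
A finite ordered set $P$ is an interval factor of a lattice if and only if it is bounded and has no bowtie.
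In this case it is an interval factor of a finite lattice of length at most $3$.
\end{theorem}

\begin{proof}
``$\Rightarrow$'': $P$ is bounded by Corollary~\ref{cor:basic}.
Suppose that $p,p',q,q'$ is a bowtie.
With respect to $\le^*$ we have $q,q'\in\{p,p'\}\up$, so the root $r$ of this intent satisfies $p,p'\le r\le q,q'$.
Since $p\prec q$, we get $r=p$ or $r=q$.
Then $p'<p<q$ or $p<q<q'$, and both contradict the covering relations.

``$\Leftarrow$'': We may assume $|P|\ge2$.
Let $L$ consist of a least element $a_0=b_0$, a greatest element $a_1=b_1$, and two elements $a_p,b_p$ for each $p\in P\setminus\{0,1\}$.
Among the latter, the only strict comparabilities are $a_p<b_q$ for $p=q$ or $p\prec q$.
Then $L$ is a lattice unless $a_p,a_{p'}<b_q,b_{q'}$ for some $p\ne p'$ and $q\ne q'$ in $P\setminus\{0,1\}$.
As $P$ has no bowtie, we may assume $p=q$ in that case.
But then $p'\prec p\prec q'$, which excludes $a_{p'}<b_{q'}$.
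So $L$ is a lattice of length at most $3$.
The intervals $[a_p,b_p]$ partition it, and $\le^*$ contains the covering relation of $P$ and is contained in its order.
\end{proof}

\section{Interval Factors of Congruence-Uniform Lattices}\label{sec:cu}

The lattices constructed so far are in general not semidistributive.
Our aim is to replace them by congruence-uniform ones.
We obtain (R1) by one doubling for each non-incidence of $R$, and (R2) by doing these doublings in a suitable order.

\subsection{Doubling along the Non-incidences}\label{sec:runs}

Let $R$ be a relation on a finite set $P$, and let $e_1,\dots,e_N$ list the pairs in $(P\times P)\setminus R$, each once.
We go through this list and remove each non-incidence from the context by deleting its row or its column.

\begin{definition}
A \emph{run of length $t\le N$} is a sequence $(A_0,B_0),\dots,(A_t,B_t)$ with $A_0=B_0=P$ that obeys the following rule in each step $s=1,\dots,t$.
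Let $e_s=(p,q)$.
If $p\in A_{s-1}$ and $q\in B_{s-1}$, then step $s$ is a \emph{conflict}, and
\[ (A_s,B_s)=(A_{s-1}\setminus\{p\},\,B_{s-1})\quad\text{or}\quad(A_s,B_s)=(A_{s-1},\,B_{s-1}\setminus\{q\}). \]
Otherwise $(A_s,B_s)=(A_{s-1},B_{s-1})$.
The rows in $A_t$ and the columns in $B_t$ \emph{survive} the run.
We denote the set of all runs of length $t$ by $K_t$.
\end{definition}

\begin{lemma}\label{lem:runs}
The sets $K_0,\dots,K_N$ can be ordered as lattices so that, for $t\ge1$, $K_t$ arises from $K_{t-1}$ by doubling an interval, and so that each $K_t$ has elements $a_p^t,b_p^t$ $(p\in P)$ with the following properties.
\begin{itemize}
\item[i)] For $x\in K_t$, we have $a^t_p\le x$ if and only if row $p$ survives $x$, and $x\le b^t_q$ if and only if column $q$ survives $x$.
\item[ii)] $a^t_p\le b^t_q$ if and only if $(p,q)\notin\{e_1,\dots,e_t\}$.
\end{itemize}
\end{lemma}

\begin{proof}
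We first show that i) implies ii).
By i), $a_p^t\le b_q^t$ holds if and only if row $p$ and column $q$ both survive some run of length $t$.
This is impossible if $(p,q)$ is one of $e_1,\dots,e_t$.
Otherwise every conflict can be resolved by deleting a row other than $p$ or a column other than $q$.

Now we use induction on $t$. The set $K_0$ has one element, and i) is trivial for it.
Let $t\ge1$ and $e_t=(p,q)$.
By ii), $I=[a_p^{t-1},b_q^{t-1}]$ is a nonempty interval of $K_{t-1}$.
By i), it consists of exactly those runs for which step $t$ is a conflict.
A run outside $I$ has one extension to length $t$, with which we identify it.
A run $x\in I$ has two.
We call them $(x,0)$ if row $p$ is deleted, and $(x,1)$ if column $q$ is deleted.
This identifies $K_t$ with $K_{t-1}[I]$.

Put $a_p^t=(a_p^{t-1},1)$ and $b_q^t=(b_q^{t-1},0)$.
By~\eqref{eq:double}, $a_p^t\le y$ holds if and only if $a_p^{t-1}\le\pi(y)$ and $y\notin I\times\{0\}$.
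This says that row $p$ survives $y$.
For $r\neq p$ let $a_r^t$ be the least preimage of $a_r^{t-1}$ under $\pi$.
Step $t$ does not affect row $r$, so the claim for $a_r^t$ follows from~\eqref{eq:adj}.
The columns are treated dually, with greatest preimages.
\end{proof}

\subsection{The Surviving Element}

By Lemma~\ref{lem:runs}, the congruence-uniform lattice $K_N$ satisfies (R1).
Condition (R2) says that in every run of length $N$ some element of $P$ survives both as a row and as a column.

Let $R$ be reflexive, acyclic and rooted.
Fix a linear order on $P$ that contains $R$; the words \emph{first}, \emph{last}, \emph{earlier} and \emph{later} refer to this order.
Note that a root of a set is its first element.
We list the non-incidences as follows:
\begin{quote}
The rows are visited from first to last, and within each row the columns are visited from last to first.
\end{quote}

\begin{lemma}\label{lem:survive}
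With this list, every run of length $N$ satisfies $A_N\cap B_N\ne\emptyset$.
\end{lemma}

\begin{proof}
We begin with an observation.
\begin{itemize}
\item[$(*)$] If $e_t=(p,q)$ and step $t$ deletes column $q$, then every $q'\in B_{t-1}$ later than $q$ lies in $p\up$.
\end{itemize}
Otherwise $(p,q')$ would have been visited before step $t$, and row $p$ or column $q'$ would already be missing.

Next we show by induction on $t$ that $B_t\cap X\up$ has a root for every $X\subseteq P$.
For $t=0$ this holds because $R$ is rooted.
For the induction step we only have to consider the case that $e_t=(p,q)$ and column $q$ is deleted.
If the root of $B_{t-1}\cap X\up$ is not $q$, then it is also a root of $B_t\cap X\up$.
If it is $q$, then all other elements of $B_{t-1}\cap X\up$ are later than $q$.
By $(*)$ they lie in $p\up$, while $q$ does not.
Hence
\[ B_t\cap X\up=B_{t-1}\cap(X\cup\{p\})\up, \]
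and this set has a root by the induction hypothesis.

Taking $X=\emptyset$, we see that every $B_t$ is nonempty and that its first element is its root.
Let $r$ be the first element of $B_N$, and let $t$ be the least index such that $r$ is the first element of $B_t$.
Then $B_s\subseteq B_t\subseteq r\up$ for all $s\ge t$, so row $r$ has no conflict after step $t$.
It remains to show $r\in A_t$.
This is clear if $t=0$.
Otherwise step $t$, say with $e_t=(p,q)$, deletes a column $q$ earlier than $r$, and $(*)$ gives $p\R r$.
If $r=p$, then $r\in A_t$, since the conflict was resolved by deleting the column.
If $r\ne p$, then $r$ is later than $p$, so row $r$ has not been visited yet and again $r\in A_t$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $R$ be a reflexive, acyclic and rooted relation on a set of $n\ge1$ elements.
Then $R$ has a realization in a congruence-uniform lattice with at most $\binom{2n-2}{n-1}$ elements.
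\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:runs} and~\ref{lem:survive}, the elements $a_p^N,b_p^N$ realize $R$ in $K_N$.
To count the runs, let $k_p$ be the number of columns deleted during the visit of row $p$.
These numbers determine the run: the first $k_p$ conflicts in row $p$ delete a column, and the next one, if there is one, deletes the row.
The first element of $P$ is a root of $P$, so its row has no conflict.
Since $B_N\neq\emptyset$, the remaining $n-1$ numbers have sum at most $n-1$.
There are $\binom{2n-2}{n-1}$ such tuples.
\end{proof}

By Lemma~\ref{lem:rooted}, the theorem applies to the relation $\le^*$ of every order-preserving interval relation.
For ordered sets we obtain the following.

\begin{theorem}\label{thm:equiv}
For an ordered set $P$ with $n\ge1$ elements, the following are equivalent:
\begin{itemize}
\item[a)] $P$ is bounded and has no bowtie.
\item[b)] $P$ is an interval factor of a lattice.
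\item[c)] $P$ is an interval factor of a congruence-uniform lattice with at most $\binom{2n-2}{n-1}$ elements.
\item[d)] $P$ is an interval factor of a finitely generated free lattice.
\end{itemize}
Every finite lattice satisfies these conditions.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bowtie} gives a)~$\Leftrightarrow$~b), Theorem~\ref{thm:main} gives b)~$\Rightarrow$~c), and d)~$\Rightarrow$~b) is trivial.
For c)~$\Rightarrow$~d), let $a_p,b_p$ realize $\le^*$ in a congruence-uniform lattice $K$.
By Day's theorem there is a homomorphism from a finitely generated free lattice onto $K$ with least and greatest preimages.
By~\eqref{eq:adj}, the elements $\beta(a_p),\alpha(b_p)$ realize $\le^*$ in this free lattice.
\end{proof}

\begin{example}\label{ex:chain}
Let $R$ be the order of the chain $0<1<2$.
The list is $(1,0),(2,1),(2,0)$.
The three doublings give the two-element chain, the square and the pentagon; see Figure~\ref{fig} (left).
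\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.9,v/.style={circle,draw,fill=white,inner sep=1.8pt}]
\node[v,label=below:{$0\mid012$}] (o) at (0,0) {};
\node[v,label=right:{$0\mid02$}] (u) at (1,1) {};
\node[v,label=right:{$02\mid2$}] (w) at (1,2) {};
\node[v,label=left:{$01\mid12$}] (s) at (-1,1.5) {};
\node[v,label=above:{$012\mid2$}] (i) at (0,3) {};
\draw (o)--(s)--(i) (u)--(w);
\draw[line width=2pt] (o)--(u) (w)--(i);
\node[v] (z) at (7,0) {};
\node[v] (e) at (7,3) {};
\foreach \k in {1,2,3,4}{
 \node[v] (p\k) at (4.5+\k,1) {};
 \node[v] (q\k) at (4.5+\k,2) {};
 \draw (z)--(p\k)--(q\k)--(e);}
\draw (p2)--(q1) (p3)--(q2) (p4)--(q3) (p1)--(q4);
\end{tikzpicture}
\caption{Left: the runs of Example~\ref{ex:chain}, labeled $A_N\mid B_N$. Imploding the thick edges gives the chain back.
Right: a lattice that is not an interval factor of a finite modular lattice (Example~\ref{ex:square}).}
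\label{fig}
\end{figure}

\subsection{Limits of the Construction}

We show that acyclicity cannot be weakened to antisymmetry in Theorem~\ref{thm:main}, and that the size bound cannot be made polynomial.
Both arguments follow an arbitrary sequence of doublings and look at the step in which an inequality first fails.

\begin{lemma}\label{lem:walls}
Let $K_0,\dots,K_N=K$ be any sequence of doublings of intervals with $|K_0|=1$, and let $\pi_t\colon K\to K_t$ be the projections.
There are elements $j_t\not\le m_t$ of $K$, for $1\le t\le N$, such that for all $x,y\in K$:
\begin{itemize}
\item[i)] $\pi_t(x)\not\le\pi_t(y)$ if and only if $j_s\le x$ and $y\le m_s$ for some $s\le t$.
\item[ii)] If $\pi_t(x)\le\pi_t(y)$, then $j_t\le x$ implies $j_t\le y$, and $y\le m_t$ implies $x\le m_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K_t$ arise by doubling $[c,d]$.
Let $j_t$ be the least preimage of $(c,1)$ and $m_t$ the greatest preimage of $(d,0)$ under $\pi_t$.
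Then $j_t\not\le m_t$, and ii) follows from~\eqref{eq:adj}.
By~\eqref{eq:double}, we have $\pi_t(x)\not\le\pi_t(y)$ if and only if $\pi_{t-1}(x)\not\le\pi_{t-1}(y)$, or $(c,1)\le\pi_t(x)$ and $\pi_t(y)\le(d,0)$.
So i) follows from~\eqref{eq:adj} by induction.
\end{proof}

\begin{example}
Take the subspace lattice of the Fano plane, with points $a_p$ and lines $b_q$ for $p,q\in\mathbb Z_7$, where $a_p<b_q$ if and only if $q-p\in\{0,1,3\}$.
The intervals $[a_p,b_p]$ and two singletons $\bot,\top$ form an interval relation that is not order-preserving.
Its relation $R={\le^*}$ has no realization in a congruence-uniform lattice.

Suppose that there is one, again denoted by $a_p,b_p$, and put $u=b_\bot$.
For $p\in\mathbb Z_7$, the element $a_p$ is minimal among the elements not below $u$.
Indeed, if $x\le a_p$ lies in a class $r\ne\bot$, then $p\up\subseteq r\up$, which forces $r=p$.
Moreover $\{p-1,p-3\}\up=\{p,\top\}$ has root $p$, so $a_p\le a_{p-1}\vee a_{p-3}$ by the proof of Lemma~\ref{lem:rooted}.
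Let $t$ be least such that $\pi_t(a_p)\not\le\pi_t(u)$ for some $p\in\mathbb Z_7$.
For every such $p$, Lemma~\ref{lem:walls} gives $j_t\le a_p$ and $j_t\not\le u$, hence $a_p=j_t$.
So there is only one such $p$.
But $p-1$ or $p-3$ is another one, a contradiction.
\end{example}

\begin{theorem}\label{thm:lower}
If the subspace lattice of a projective plane of order $d$ is an interval factor of a congruence-uniform lattice $K$, then $|K|\ge2^{(\sqrt d-1)/2}$.
\end{theorem}

\begin{proof}
The plane has $\nu=d^2+d+1$ points and $\nu$ lines. Put $h=\nu/\sqrt d$.
We use a standard eigenvalue bound (cf.~\cite{Haemers}):
\begin{itemize}
\item[$(**)$] If there is no incidence between a set $A$ of points and a set $B$ of lines, then $|A|\le h$ or $|B|\le h$.
\end{itemize}
To see this, let $M$ be the incidence matrix, $E$ the identity matrix and $J$ the all-ones matrix.
Since $MM^{T}=dE+J$ and all row and column sums of $M$ equal $d+1$, the matrix $M-\frac{d+1}{\nu}J$ has operator norm $\sqrt d$.
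Thus $\frac{d+1}{\nu}|A||B|\le\sqrt{d|A||B|}$, which gives $|A||B|\le h^2$.

By Corollary~\ref{cor:basic}, a point $p$ lies on a line $q$ if and only if $a_p\le b_q$.
Take $j_t,m_t$ from Lemma~\ref{lem:walls}.
Start with the set $X$ of all points and the set $Y$ of all lines, and repeat the following while $|X|>h$ and $|Y|>h$.
\emph{Select} the least $t$ for which both sets
\[ X_t=\{p\in X\mid j_t\le a_p\},\qquad Y_t=\{q\in Y\mid b_q\le m_t\} \]
are nonempty.
Such a $t$ exists by Lemma~\ref{lem:walls}\,i), because two points and two lines always include a non-incident pair.
Remove $X_t$ from $X$ if $|X_t|\le h$, and remove $Y_t$ from $Y$ if $|Y_t|\le h$.
As $j_t\not\le m_t$, there is no incidence between $X_t$ and $Y_t$.
So by $(**)$ at least one of them is removed, and the selected indices increase strictly.

By duality we may assume that the process ends with $|X|\le h$.
Let $T$ be the set of selected $t$ with $|X_t|\le h$.
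The sets $X_t$ with $t\in T$ are disjoint, and their sizes add up to at least $\nu-h$.

Let $t<t'$ in $T$, and choose $p\in X_{t'}$ and $q\in Y_t$.
When $t$ was selected, we had $p\in X\setminus X_t$ and $q\in Y$.
So no $s\le t$ satisfies both $j_s\le a_p$ and $b_q\le m_s$.
Lemma~\ref{lem:walls} yields $\pi_t(a_p)\le\pi_t(b_q)$ and then $j_{t'}\le a_p\le m_t$.
If $Y_{t'}\not\subseteq Y_t$, the same argument with $p\in X_t$ and $q\in Y_{t'}\setminus Y_t$ gives $j_t\le b_q\le m_{t'}$.

We now find $S\subseteq T$ with $|S|\ge(\nu-h)/(2h)$ such that $Y_{t'}\not\subseteq Y_t$ for all $t<t'$ in $S$.
Let $T_1=\{t\in T\mid|Y_t|\le h\}$ and $T_2=T\setminus T_1$.
The sum of the $|X_t|$ over $T_1$ or over $T_2$ is at least $(\nu-h)/2$.
In the first case take $S=T_1$, as the sets $Y_t$ with $t\in T_1$ are disjoint.
In the second case, repeatedly put the greatest remaining $t'\in T_2$ into $S$ and discard all remaining $t\in T_2$ with $Y_{t'}\subseteq Y_t$, including $t'$.
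The union of the sets $X_t$ discarded in one round has no incidence with $Y_{t'}$, so it has at most $h$ elements by $(**)$.
Hence there are at least $(\nu-h)/(2h)$ rounds.

For $t,t'\in S$ we thus have $j_t\le m_{t'}$ if and only if $t\ne t'$.
Therefore the subsets of $\{j_t\mid t\in S\}$ have $2^{|S|}$ distinct joins, and $|S|\ge(\nu-h)/(2h)=(\sqrt d-1)/2$.
\end{proof}

These factors have $n=2\nu+2$ elements and exist for every prime power $d$.
So for infinitely many $n$, the size needed in Theorem~\ref{thm:equiv}\,c) is at least $2^{cn^{1/4}}$, with a constant $c>0$.

\section{Interval Factors of Boolean and Modular Lattices}\label{sec:mod}

We now ask whether the lattice can instead be chosen distributive or modular.
For an order-preserving interval relation on $L$ with factor $P$, let $f\colon L\to P$ map each element to its class.
We put $u=b_0$ and $v=a_1$.
Thus $f(x)=0$ if and only if $x\le u$, and $f(x)=1$ if and only if $x\ge v$.
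If $|P|\ge2$, then $v\not\le u$.

\subsection{Boolean Lattices}

\begin{theorem}\label{thm:two}
Let $P$ be a finite bounded ordered set without a bowtie.
Then $P$ is an interval factor of a lattice that is itself an interval factor of the Boolean lattice of all subsets of $P$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bowtie} and Lemma~\ref{lem:rooted}, the order of $P$ is the transitive closure of a reflexive rooted relation $R$.
Let $\rho(X)$ be the root of $X\up$.
Call $A\subseteq P$ \emph{closed} if $\rho(X)\in A$ for all $X\subseteq A$.
The closed sets form a closure system, and hence a lattice $C$.

For $A\in C$, let $E_A$ be the set of those $r\in A$ that are not of the form $\rho(X)$ with $X\subseteq A\setminus\{r\}$.
For $r\in E_A$ the set $A\setminus\{r\}$ is closed, so every set with closure $A$ contains $E_A$.
Every $r\in A\setminus E_A$ equals $\rho(X)$ for a set $X\subseteq A$ of elements strictly below $r$.
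By induction, the closure of $E_A$ is $A$.
So the sets with closure $A$ form the interval $[E_A,A]$ of the Boolean lattice.
For $A,A'\in C$ we have $E_A\subseteq A'$ if and only if $A\subseteq A'$.
Hence $C$ is the factor by these intervals.

Now let $a_p$ be the closure of $\{p\}$, and let $b_q=q\dn$.
This set is closed, since $X\subseteq q\dn$ means $q\in X\up$ and so implies $\rho(X)\R q$.
Thus $a_p\subseteq b_q$ if and only if $p\R q$.
For $A\in C$ and $r=\rho(A)$ we have $r\in A\subseteq r\dn$, that is, $A\in[a_r,b_r]$.
So $R$ is realized in $C$.
\end{proof}

One factorization is not enough, and the same holds in every finitely generated variety.

\begin{proposition}\label{prop:fg}
Let $L$ be a finite lattice in the variety generated by a lattice with $k$ elements.
Then every interval factor $P$ of $L$ of length $\ell$ has at most $k^\ell$ elements.
\end{proposition}

\begin{proof}
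We use induction on $\ell$, the case $\ell=0$ being trivial.
For $\ell\ge1$ we have $v\not\le u$, so there is a homomorphism $h$ from $L$ onto a subdirectly irreducible lattice with $h(v)\not\le h(u)$.
By J\'onsson's lemma~\cite{Jonsson}, this lattice is a homomorphic image of a sublattice of the generating lattice.
So $h$ has at most $k$ fibers.
Each fiber $F$ is an interval of $L$, and it does not meet both of the classes $0$ and $1$.
The restriction of the interval relation to $F$ is an order-preserving interval relation.
Its factor has an injective order-preserving map into $P\setminus\{0\}$ or $P\setminus\{1\}$, and so has length at most $\ell-1$.
Hence $F$ meets at most $k^{\ell-1}$ classes.
\end{proof}

\begin{example}
The lattice $M_3$ has length $2$ and five elements.
So it is not an interval factor of a finite distributive lattice.
\end{example}

\subsection{Modular Lattices}

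Proposition~\ref{prop:fg} does not settle the modular case, since all the lattices $M_r$ are modular.
Here the obstruction comes from crowns.
We call an interval a \emph{plane} if it is isomorphic to the subspace lattice of a nondegenerate projective plane.
In a modular interval of length $3$, two atoms lie below exactly one coatom, and dually.
So such an interval is a plane if it has four coatoms no three of which lie above a common atom.
Two applications of the modular law give
\begin{equation}\label{eq:mod}
(c\vee d')\wedge(c'\vee d)=c\vee c'\vee(d\wedge d')\qquad\text{for }c\le d,\ c'\le d'.
\end{equation}

\begin{lemma}\label{lem:plane}
Let $P$ be an interval factor of a finite lattice $L$.
If $P$ has length $3$ and contains no crown of order $3$, then $f(z)=f(w)$ for every plane $[z,w]$ of $L$.
\end{lemma}

\begin{proof}
Suppose that $f(z)\ne f(w)$.
The class of $z$ meets the plane in an interval $[z,U]$, and the class of $w$ meets it in an interval $[V,w]$, where $V\not\le U$.
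Choose a point $c\le V$ and a line $\lambda\ge U$ with $c\not\le\lambda$.
In the affine plane obtained by deleting $\lambda$, take a parallelogram with vertices $c,x_1,x_2,x_3$.
No three of these points are collinear.
Let $y_i$ be the line through the two points $x_l$ with $l\ne i$.
Since $x_i\not\le\lambda$ and $c\not\le y_i$, we have $f(x_i)\ne f(z)$ and $f(y_i)\ne f(w)$.

Suppose that $p=f(x_i)$ and $q=f(y_i)$ satisfy $p\le q$.
Then $a_p\le b_q$ by Corollary~\ref{cor:basic}.
The element $a_p\vee z$ lies in $[a_p,x_i]$ and hence in the class $p$.
So it differs from $z$ and equals $x_i$.
As $z\le y_i\le b_q$, we get $w=x_i\vee y_i\le b_q$, which contradicts $f(y_i)\ne f(w)$.
Thus $f(x_i)\le f(y_l)$ holds if and only if $i\ne l$, and these six elements form a crown of order $3$.
\end{proof}

\begin{theorem}\label{thm:mod}
Let $P$ be a lattice of length $3$ that is an interval factor of a finite modular lattice $L$.
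If $P$ contains a crown, then it contains a crown of order $3$.
\end{theorem}

\begin{proof}
Suppose not.
The comparability graph of $P\setminus\{0,1\}$ is bipartite and has no $4$-cycle.
So a shortest cycle in it is a crown $\{p_i,q_i\mid i\in\mathbb Z_k\}$ with $k\ge4$, where the $p_i$ are atoms and the $q_i$ are coatoms.
Call two indices $i,l$ \emph{distant} if $l\notin\{i-1,i,i+1\}$.
For distant indices we have $p_i\vee p_l=1$ and $q_i\wedge q_l=0$, as otherwise there would be a shorter cycle.
Put $x_i=a_{p_i}$ and $y_i=b_{q_i}$.
By Corollary~\ref{cor:basic} and the monotonicity of $f$,
\[ x_i,x_{i+1}\le y_i\ \text{ for all }i,\qquad v\le x_i\vee x_l\ \text{ and }\ y_i\wedge y_l\le u\ \text{ for distant }i,l. \]

Let $j$ be minimal with $j\le v$ and $j\not\le u$.
Let $m$ be maximal with $u\le m$ and $j\not\le m$.
Then $j_*=j\wedge m$ is the only lower cover of $j$, and $m^*=m\vee j$ is the only upper cover of $m$.
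By minimality, $j=a_{f(j)}$.

\emph{Step 1: $x_i\le m^*$ and $j_*\le y_i$ for all $i$.}
For the first claim we may assume $x_i\not\le m$.
Then $m\vee(x_i\wedge m^*)=(m\vee x_i)\wedge m^*=m^*$, so $x_i\wedge m^*\not\le u$.
Since $p_i$ is an atom, every element strictly below $x_i$ lies below $u$.
Hence $x_i\le m^*$. The second claim is dual.

\emph{Step 2: There is no plane $[z,w]$ with $z\le m$ and $j\le w$.}
Otherwise Lemma~\ref{lem:plane} gives $f(j)\le f(w)=f(z)\le f(m)$.
By Corollary~\ref{cor:basic} we get $j=a_{f(j)}\le b_{f(m)}$, and so $v\le x_1\vee x_3\le m^*\le b_{f(m)}$.
Then $f(m)=1$ and $j\le v\le m$, a contradiction.

\emph{Step 3: Let $g,g'\in[j_*,m^*]$ with $g\not\le m$, $g'\not\le m$ and $g\wedge g'\le m$. Then $j\le g\vee g'$.}
Suppose that $j\not\le g\vee g'$.
Put $z=(g\wedge m)\vee(g'\wedge m)$ and $w=g\vee g'\vee j$, so that $j_*\le z\le m$.
Each $e\in\{g,g',j\}$ covers $e\wedge m=e\wedge z$, and hence $e\vee z$ covers $z$.
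By~\eqref{eq:mod} we have $(g\vee z)\wedge(g'\vee z)=z\vee(g\wedge g')=z$.
Also $j\vee z$ is not below $(g\vee z)\vee(g'\vee z)=g\vee g'$.
So $[z,w]$ has length $3$, and its atoms $g\vee z$, $g'\vee z$, $j\vee z$ form a triangle.
The coatom $m\wedge w$ lies above none of them.
Together with the three sides of the triangle, it shows that $[z,w]$ is a plane.
This contradicts Step~2.

The statement of Step~2 is self-dual, so the dual of Step~3 holds as well.
We now call $p_i$ \emph{marked} if $x_i\le m$, and $q_i$ \emph{marked} if $j\le y_i$.

\emph{Step 4: At least three elements of the crown are marked.}
Suppose that none of $p_i,q_i,p_{i+1}$ is marked.
Put $g=x_i\vee j_*$ and $g'=x_{i+1}\vee j_*$. Neither lies below $m$.
By Step~1 both lie in $[j_*,m^*]$, and
\[ g\wedge g'\le y_{i-1}\wedge y_{i+1}\le u\le m,\qquad g\vee g'\le y_i . \]
Step~3 gives $j\le y_i$, a contradiction.
Dually, one of $q_{i-1},p_i,q_i$ is marked.
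So any three consecutive elements of the cycle include a marked one, and the cycle has $2k\ge8$ elements.

\emph{Step 5: At most two elements of the crown are marked.}
If $i,l$ are distant, then $j\le v\le x_i\vee x_l$, so $p_i$ and $p_l$ are not both marked.
For consecutive indices, \eqref{eq:mod} gives
\begin{align*}
j\le v&\le(x_{i+1}\vee x_{i-1})\wedge(x_i\vee x_{i+2})\le(x_{i+1}\vee y_{i-1})\wedge(x_i\vee y_{i+1})\\
&=x_i\vee x_{i+1}\vee(y_{i-1}\wedge y_{i+1})\le x_i\vee x_{i+1}\vee m .
\end{align*}
So $p_i$ and $p_{i+1}$ are not both marked either.
Thus at most one $p_i$ is marked and, dually, at most one $q_i$.
This contradicts Step~4.
\end{proof}

\begin{example}\label{ex:square}
For $k\ge4$, the crown of order $k$ with a least and a greatest element added is not an interval factor of any finite modular lattice.
For $k=4$ this lattice has ten elements; see Figure~\ref{fig} (right).
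\end{example}

\section{Discussion and Conclusion}

We determined the finite ordered sets that arise from lattices by interval relations: they are the bounded ones without a bowtie.
All of them arise from congruence-uniform lattices, and this remains true if the relation $\le^*$ of an order-preserving interval relation is prescribed.
So an interval factor never shows that the original lattice failed to be semidistributive or congruence-uniform.
It can show that a finite original lattice was not modular, although after a second factorization every interval factor may have come from a Boolean lattice.

Three questions remain open.
First, our conditions on the interval factors of distributive and of modular lattices are only necessary, and we have no characterization of either class.
Second, the worst-case size of a smallest congruence-uniform lattice for a factor with at most $n$ elements lies between $2^{\Omega(n^{1/4})}$ and $4^n$, and we do not know its order of growth.
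Third, by Proposition~\ref{prop:fg} the finite members of a finitely generated variety never yield all the lattices $M_r$.
We do not know whether some locally finite variety yields all finite lattices.

\end{document}
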